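# Formation Control with Unknown Directions and Unknown Signed Couplings by a Universal Gain Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for displacement-based formation control usually restrict the direction error of every agent and the size of the negative coupling coefficients. This paper lets each agent multiply its measurement by a prescribed scalar gain, which depends only on its label and on a common clock. One such gain sequence achieves the formation for every number of agents, every dimension, all constant local frames, and every strongly connected signed network whose Laplacian has a one-dimensional kernel. The only further requirement is that one designated agent has a positive total coupling and a direction error below $\pi/2$. The protocol is linear and memoryless. Time-varying data are allowed if their running averages converge at a logarithmic rate to a limit satisfying corresponding conditions.

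The result rests on an exact criterion. An arbitrary family of driftless bilinear systems is driven to zero by a common open-loop input, square-summable in discrete time, if and only if the origin is outside the convex hull of the real trace vectors of its irreducible factors. This also gives a necessary and sufficient condition for any given constant network.

The convergence cannot be uniform over all directions. However, on a known strongly connected graph with at least three agents, suitably designed periodic coefficients give uniform exponential convergence when one direction error has a bound below $\pi/2$ and the others have any bound below $\pi$.

**Index Terms:** Unknown direction, general coupling coefficients, formation control, simultaneous stabilization, Lie algebra.

## I. Introduction

In displacement-based formation control, each agent moves along a weighted sum of its displacement errors relative to its neighbors [2]. The law is linear and needs neither memory nor communication. It does rely on two kinds of prior knowledge, which Li, Tang, Fan and Huang [1] proposed to relax together.

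The first concerns directions. On a connected undirected graph in the plane, the law converges if every local frame is within an angle less than $\pi/2$ of the global frame, and it fails if all errors exceed $\pi/2$ [3]. A spatial version is given in [4], where a single reflected frame is reported to destroy stability. For directed graphs, the range guaranteed by phase analysis shrinks with the asymmetry of the Laplacian [5]. Universal controllers can dispense with such knowledge [6], [7], but they are nonlinear and adapt to the observed error.

The second concerns the coupling coefficients. Competitive interactions may split a network [8], and a constant law tolerates negative coefficients only within a margin determined by the positive ones [9]. In [1], convergence is asserted for small negative coefficients and all angles in $(-\pi/2,\pi/2]$. That assertion does not hold as stated (Remark 1). It therefore remains to be determined how much this type of protocol really needs to know.

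Our method differs from the search for a contractive set, and it draws on three earlier ideas.

- Lie brackets and polynomial approximation are standard in ensemble control [10], [11]. The closest work is that of Chen [12], who steers a continuum of formations with known real parameterization functions over a compact manifold. Complex approximation is used for linear ensembles in [13].
- Trace conditions govern the stabilization of a single system by vibrations or noise [14], [15], and the radical of a Lie algebra is used for switched systems in [16].
- Time-varying memoryless gains are the subject of Brockett's problem [17], [18]. Negative step sizes are exploited for min-max problems in [19].

The family considered here is not compact, and neither its Lie algebra nor its dimension is known.

The contributions are as follows.

1. Simultaneous open-loop stabilizability is characterized for arbitrary families of driftless bilinear systems, in continuous time and for square-summable gains in discrete time (Theorem 1).
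2. One gain sequence is shown to work for all strongly connected signed networks of Laplacian rank $N-1$ and all constant frames, provided agent 1 has a positive total coupling and an error below $\pi/2$. Data with suitable time averages are also covered (Theorem 2). One vector of memory in one agent removes the condition on agent 1 (Corollary 2).
3. For any constant signed network, the bounds on the direction errors that square-summable gains can handle are determined exactly (Theorem 3).
4. For a known strongly connected graph with $N\ge3$ and one agent whose error bound is below $\pi/2$, periodic coefficients give uniform exponential convergence for any bound below $\pi$ on the other errors, if the frames vary slowly enough (Theorem 4). The value $\pi$ cannot be attained, and constant coefficients cannot reach $N\pi/(2N-4)$ (Proposition 2).

Section II formulates the problem and Section III contains the main results. Section IV gives an example, Section V concludes, and Section VI contains the technical proofs.

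*Notation:* $\|\cdot\|$ is the Euclidean norm or an induced norm, $e_i$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $\mathrm i^2=-1$. We write $(\operatorname{ad}X)Y=[X,Y]=XY-YX$. A matrix is *positive stable* if its eigenvalues have positive real parts. For $R\in\mathrm O(d)$, $\angle R\in[0,\pi]$ is the largest absolute argument of an eigenvalue. For a linear operator $D$, $\Pi(D)$ is the projection onto its generalized kernel along the other generalized eigenspaces.

## II. Preliminaries and Problem Formulation

### A. Some preliminaries

A signed directed graph has real coefficients $a^{ij}$, $i\ne j$, and agent $i$ *senses* $j$ if $a^{ij}\neq0$. Its Laplacian $\mathcal L$ has entries $\ell^{ij}=-a^{ij}$ and $\ell^{ii}=\sum_j a^{ij}$.

A sequence of matrices $Y_k$ has *mean* $Y$ if it is bounded and

$$\Big\|\frac1K\sum_{k<K}Y_k-Y\Big\|=O(1/\log K).$$

This covers constant and periodic sequences, sequences $Y+O(1/\log k)$, and almost every realization of a bounded i.i.d. sequence.

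A *plant* is a tuple $X=(X_1,\dots,X_M)$ of complex square matrices of one size. We set $X_i=0$ for $i>M$. Take a maximal chain of subspaces invariant under all $X_i$. Its successive quotients $W$ are the *factors* of $X$. They are irreducible and, by the Jordan–Hölder theorem, independent of the chain up to order and isomorphism. The *trace vector* of $W$ is

$$\tau(W)=\big(\operatorname{Re}\operatorname{tr}X_1|_W,\dots,\operatorname{Re}\operatorname{tr}X_M|_W\big)\in\mathbb R^M .$$

A *Lie polynomial* is a real linear combination of the $X_i$ and their iterated brackets, regarded as a formal expression. Three standard facts are used.

**(F1)** A function holomorphic near a compact set with connected complement in $\mathbb C$ is a uniform limit of polynomials on that set (Runge's theorem [22]).

**(F2)** Let $\mathfrak r$ be the radical of a finite-dimensional complex Lie algebra $\mathfrak g$. Then $\mathfrak r$ acts by scalars in every finite-dimensional irreducible representation [23, Prop. 9.17]. The quotient $\mathfrak g/\mathfrak r$ is semisimple. If $(Y_l)$ and $(Y^l)$ are bases of it that are dual for the Killing form, then $\sum_l\operatorname{ad}Y_l\operatorname{ad}Y^l$ is the identity on it.

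**(F3)** As $r\to\infty$,

$$(e^{Y/r}e^{Z/r})^r\to e^{Y+Z},\qquad (e^{Y/r}e^{Z/r}e^{-Y/r}e^{-Z/r})^{r^2}\to e^{[Y,Z]},$$

with errors controlled by $r$ and a bound on $\|Y\|,\|Z\|$.

### B. Problem formulation

Consider $N\ge2$ agents in $\mathbb R^d$ with dynamics $p^i_{k+1}=p^i_k+h_ku^i_k$ and sampling intervals $h_k>0$. Let $p^i_*$ be the desired positions and put $\varepsilon^i_k=p^i_k-p^i_*$. As in [1], agent $i$ has the measurement

$$y^i_k=\sum_{j\ne i}a^{ij}_k(R^i_k)^T(\varepsilon^j_k-\varepsilon^i_k),\tag{1}$$

where $R^i_k\in\mathrm O(d)$ is its unknown frame. The protocol is

$$u^i_k=g^i_k\,y^i_k,\tag{2}$$

with real gains $g^i_k$ fixed in advance. This is the protocol of [1] with coupling coefficients $g^i_ka^{ij}_k$.

Let $P_i$ be the projection onto the $i$th block of $d$ coordinates, and let $A_k$ have blocks $A_k^{ij}=h_k\ell^{ij}_k(R^i_k)^T$. Then

$$\varepsilon_{k+1}=\Big(I-\sum_i g^i_kP_iA_k\Big)\varepsilon_k .\tag{3}$$

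The formation is *achieved* if $\varepsilon^i_k-\varepsilon^j_k\to0$ for all $i,j$, from every initial time and state.

Each $A_k$ vanishes on $\mathcal C=\mathbf 1\otimes\mathbb C^d$. On $V=\mathbb C^{Nd}/\mathcal C$, with coordinates $x_k=(\varepsilon^j_k-\varepsilon^N_k)_{j<N}$, system (3) becomes

$$x_{k+1}=\Big(I-\sum_i g^i_kX_{i,k}\Big)x_k,\tag{4}$$

where $X_{i,k}$ is induced by $P_iA_k$. We also consider the continuous-time system

$$\dot x=-\sum_i g^i(t)X_ix .\tag{5}$$

**Remark 1.** Take $d=2$, $N=3$, $g^i_k=1$, all $a^{ij}=1/3$, $h_k=1/6$, and a common rotation angle $\theta$. The hypotheses of [1, Theorem 1] hold with $\alpha=1/3$ and $\beta=0$. The Laplacian is the identity on $V$, so each step multiplies $\|x_k\|$ by $|1-e^{-\mathrm i\theta}/6|$. This exceeds $1$ whenever $\cos\theta<1/12$, which includes angles smaller than $\pi/2$. No result of [1] is used below.

**Remark 2.** In (1), the actual and desired displacements are rotated together, as in [1], [3], [4]. If only one of them is rotated, the equilibrium shape itself is distorted [20], [21]. That model is not treated here.

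## III. Formation Control with Unknown Directions and Unknown Couplings

The plan is to construct Lie polynomials that act on each factor almost as a multiple of the identity. Only the traces then matter, and a single agent can determine their signs.

### A. Technical analysis of the trace vectors

The first lemma computes a spectral projection without knowing the spectrum.

**Lemma 1.** There are real polynomials $q_\nu$ with $q_\nu(0)=1$ such that, for every linear operator $D$ on a finite-dimensional complex normed space,

$$\|q_\nu(D)-\Pi(D)\|\le1/\nu\quad\text{for all sufficiently large }\nu .$$

Moreover, $q_\nu\to0$ uniformly on each arc $\{e^{\mathrm i\theta}:|\theta|\le\vartheta\}$ with $\vartheta<\pi$.

*Proof:* See Appendix A.

List as $f_1,f_2,\dots$ all noncommutative polynomials in countably many variables that have rational coefficients and no constant term. For a plant $X$, put

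$$D_m=f_m(\operatorname{ad}X_1,\operatorname{ad}X_2,\dots),$$

acting on all matrices of the size of the plant. Let $\mathfrak g$ be the complex Lie algebra generated by the $X_i$, and let $\mathfrak r$ be its radical.

**Lemma 2.** The following statements hold.

(a) If $q$ is a complex polynomial with $q(0)=1$, then $q(D_m)$ preserves $\mathfrak g$ and $\mathfrak r$, and $q(D_m)Y-Y\in[\mathfrak g,\mathfrak g]$ for $Y\in\mathfrak g$. The same holds for $\Pi(D_m)$.

(b) For some $m$, depending on $X$, one has $\Pi(D_m)\mathfrak g\subseteq\mathfrak r$.

(c) If $Z\in\mathfrak r$ and $Z-\sum_ic_iX_i\in[\mathfrak g,\mathfrak g]$ with real $c_i$, then the real parts of the eigenvalues of $Z$ are the numbers $\langle c,\tau(W)\rangle/\dim W$.

*Proof:* See Appendix B.

The index in (b) is unknown, but (a) shows that applying the other projections does no harm. Fix a sequence $c^1,c^2,\dots$ of finitely supported real vectors. Call a plant *admissible* if $\langle c^n,\tau(W)\rangle\to+\infty$ for each of its factors $W$.

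**Lemma 3.** There are Lie polynomials $H_n$, depending only on $(c^n)$, with the following property. For every admissible plant $X$ and all sufficiently large $n$, every eigenvalue of $H_n(X)$ has real part at least $1$.

*Proof:* See Appendix C.

To turn these polynomials into gains, define a *move* as a pair $(i,s)$ with $|s|\le1$, acting as $e^{-sX_i}$. A *word* $\omega$ is a finite nonempty sequence of moves. The product of their actions, with later moves on the left, is denoted by $\omega(X)$.

**Lemma 4.** (a) For every Lie polynomial $H$ and all $b,\epsilon>0$, there is a word $\omega$ such that $\|\omega(X)-e^{-H(X)}\|\le\epsilon$ whenever $\max_i\|X_i\|\le b$.

(b) Suppose $\|Y_k\|,\|Y\|\le b$, $|s|\le1$, and $\|\sum_{k<l}(Y_k-Y)\|\le\epsilon J$ for all $l\le J$. Then

$$\big\|(I-sY_{J-1}/J)\cdots(I-sY_0/J)-e^{-sY}\big\|\le\kappa_b(\epsilon+1/J),$$

where $\kappa_b$ depends only on $b$.

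*Proof:* See Appendix D.

**Proposition 1.** There are gains $g^i_k$, depending only on $(c^n)$, such that at most one gain is nonzero at each time, $\|g_k\|\le2/k$ for $k\ge1$, and the following holds. If the sequences $X_{i,k}$ have means $X_i$ that form an admissible plant, then every solution of (4), from any initial time, satisfies

$$x_k\to0,\qquad\sum_k\|g_k\|\,\|x_k\|<\infty .$$

There is also a bounded piecewise constant input that drives every solution of (5) to zero for every admissible plant.

*Proof:* See Appendix E.

**Theorem 1.** Let $\mathcal F$ be any family of plants, each consisting of $M$ matrices. Their sizes may differ, and no compactness is assumed. The following statements are equivalent.

(a) The origin is not in the convex hull of the trace vectors of the plants in $\mathcal F$.

(b) One square-summable sequence $g_k\in\mathbb R^M$ drives every solution of (4), from any initial time, to zero for every constant plant in $\mathcal F$.

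(c) One locally integrable input $g(t)\in\mathbb R^M$ drives every solution of (5) to zero for every plant in $\mathcal F$.

*Proof:* Assume (a), and let $\mathcal D$ be the convex hull. Since $0\notin\mathcal D$, there is a unit vector $v_1$ with $\langle v_1,\tau\rangle\ge0$ on $\mathcal D$. Repeat this argument for $\mathcal D\cap v_1^\perp$ inside $v_1^\perp$, and continue.

This gives an orthonormal basis $v_1,\dots,v_M$ such that, for each $\tau\in\mathcal D$, the first nonzero number among the $\langle v_j,\tau\rangle$ is positive. For $c^n=\sum_jn^{M+1-j}v_j$, every plant in $\mathcal F$ is admissible. Proposition 1 gives (b) and (c).

Conversely, suppose that a finite sum $\sum_l\mu_l\tau(W_l)$ vanishes, with all $\mu_l>0$. Under (b) or (c), the transition matrix $\Phi_l$ induced on $W_l$ tends to zero. Hence

$$\sum_l\mu_l\log|\det\Phi_l|\to-\infty .\tag{6}$$

In continuous time, $\log|\det\Phi_l|=-\langle\int g,\tau(W_l)\rangle$, so the sum in (6) is identically zero.

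In discrete time, start so late that $\|\sum_ig^i_kX_i|_{W_l}\|\le1/2$ for all $l$ and all subsequent $k$. Then

$$\log|\det\Phi_l|=-\Big\langle\sum_kg_k,\tau(W_l)\Big\rangle+O\Big(\sum_k\|g_k\|^2\Big),$$

so the sum in (6) is bounded. Both cases give a contradiction. ∎

**Remark 3.** By Carathéodory's theorem, $\mathcal F$ is simultaneously stabilizable in the above sense if and only if every subfamily of at most $M+1$ plants is. No controllability assumption, of the kind used in [10]–[12], is needed.

The last lemma shows that one agent determines a sign on every factor.

**Lemma 5.** Let $A$ be a square matrix with $d\times d$ blocks whose invertible off-diagonal blocks form a strongly connected graph. A single block is allowed. Suppose that $A^{aa}$ is positive stable. Let $X_i$ be induced by $P_iA$ on a nonzero quotient by a subspace of $\ker A$. If some linear combination of the $X_i$ is invertible, then $\tau_a(W)>0$ for every factor $W$.

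*Proof:* See Appendix F.

### B. The convergence of formation control

**Theorem 2.** There is one array of real gains $g^i_k$, $i\ge1$, with $|g^i_k|\le2/k$ for $k\ge1$, that has the following property for all $N\ge2$ and $d\ge1$. Suppose that $A_k$ has a mean $A$ such that

- **(A1)** the invertible off-diagonal blocks of $A$ form a strongly connected graph;
- **(A2)** for some $r$, deleting block row $r$ and block column $r$ leaves a nonsingular matrix;
- **(A3)** $A^{11}$ is positive stable.

Then protocol (2) achieves the formation. Every agent travels a finite distance, and $p^i_k\to p^i_*+b$ for a common vector $b$.

*Proof:* Take the gains of Proposition 1 for $c^n=ne_1$. They do not depend on $N$, $d$ or $A_k$.

Let $X_i$ be induced by $P_iA$ on $V$. In the coordinates $(\varepsilon^j-\varepsilon^r)_{j\ne r}$, the operator $\sum_{j\ne r}X_j$ is the matrix in (A2), so it is invertible. Lemma 5 gives $\tau_1(W)>0$ for every factor. Thus the plant is admissible and $x_k\to0$.

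Since $A_k$ is bounded and vanishes on $\mathcal C$, one has $\|p^i_{k+1}-p^i_k\|=O(\|g_k\|\|x_k\|)$, which is summable. ∎

This proof uses only that $A_k$ has a mean satisfying (A1)–(A3) and vanishes on $\mathcal C$. It therefore applies to any system of the form (3) with these properties.

**Corollary 1.** Suppose that $h_k\mathcal L_k$ has a mean $\mathcal L$ with a strongly connected graph, rank $N-1$, and $\ell^{11}>0$. Suppose also that $R^i_k=R^i+O(1/\log k)$ and $\angle R^1<\pi/2$. Then the gains of Theorem 2 achieve the formation, whatever $R^2,\dots,R^N\in\mathrm O(d)$ are.

*Proof:* The mean of $A_k$ has blocks $\ell^{ij}(R^i)^T$, which gives (A1) and (A3). The adjugate of $\mathcal L$ is $\mathbf 1v^T$ with $v\ne0$. Hence some principal minor of order $N-1$ is nonzero, which gives (A2). ∎

**Remark 4.** Corollary 1 places no bound on the negative coefficients, and $\mathcal L$ may have eigenvalues in both half-planes. The individual graphs need not be connected. For constant data the rank condition is necessary, since otherwise (3) has equilibria outside $\mathcal C$. On a strongly connected graph it holds for all coefficients outside a proper algebraic set, because it holds for positive ones.

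Condition (A3) can be exchanged for one register $\zeta_k\in\mathbb R^d$ held by agent 1.

**Corollary 2.** Suppose that $h_k$ has a positive mean $\bar h$, and that $A_k$ has a mean satisfying (A1) and (A2). With the gains of Theorem 2, the linear protocol

$$u^1_k=g^2_k(y^1_k+\zeta_k),\qquad \zeta_{k+1}=\zeta_k-h_k(g^1_k\zeta_k+u^1_k),\qquad u^i_k=g^{i+1}_ky^i_k\quad(i\ge2)$$

achieves the formation. No agent needs any knowledge of its direction.

*Proof:* Introduce a virtual agent $0$ with $\varepsilon^0_k=\varepsilon^1_k+\zeta_k$. It obeys $\varepsilon^0_{k+1}=\varepsilon^0_k-h_kg^1_k(\varepsilon^0_k-\varepsilon^1_k)$.

The enlarged system has the form (3), with labels shifted by one. Its mean has the new blocks $A^{00}=\bar hI$ and $A^{01}=A^{10}=-\bar hI$, while $A^{11}$ is increased by $\bar hI$. Conditions (A1) and (A3) hold for it. After deleting index $r$, the Schur complement of $A^{00}$ is the original matrix in (A2). Theorem 2 applies. ∎

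We now determine what a memoryless protocol must know on an arbitrary graph. For a strongly connected component $S$, let $\mathcal L_S$ be the principal submatrix of $\mathcal L$ indexed by $S$.

**Theorem 3.** Fix $d\ge2$, a constant sampling interval $h$, a constant signed Laplacian $\mathcal L$, and bounds $\vartheta_i\in[0,\pi]$. There is a square-summable gain sequence that achieves the formation for all constant $R^i\in\mathrm{SO}(d)$ with $\angle R^i\le\vartheta_i$ if and only if

(i) $\sum_S\dim\ker\mathcal L_S=1$, and

(ii) every component with $\mathcal L_S\ne0$ contains an agent $a$ with $\ell^{aa}\ne0$ and $\vartheta_a<\pi/2$.

*Proof:* Order the components so that $\mathcal L$ is block triangular. All $P_iA$ are then block triangular. The diagonal block of $P_iA$ for $S$ vanishes if $i\notin S$, and it annihilates $\ker\mathcal L_S\otimes\mathbb C^d$ in all cases. Put

$$V_S=(\mathbb C^S/\ker\mathcal L_S)\otimes\mathbb C^d .$$

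By the Jordan–Hölder theorem, the factors of $V$ are those of the spaces $V_S$, together with $d(\sum_S\dim\ker\mathcal L_S-1)$ one-dimensional factors on which every $X_i$ vanishes. Some component senses no outside agent, and for it $\mathcal L_S\mathbf 1=0$. Thus the sum in (i) is at least $1$.

*Necessity.* If (i) fails, zero is a trace vector, and Theorem 1 applies.

Suppose that (ii) fails for $S$. Give each $i\in S$ with $\ell^{ii}\ne0$ the rotation by $\pi/2$ in the first coordinate plane, and give all other agents the identity. For $v=(1,\mathrm i,0,\dots,0)^T$, the nonzero subspace $(\mathbb C^S/\ker\mathcal L_S)\otimes v$ is invariant. On it, the trace of each $X_i$ is either $0$ or $\pm\mathrm ih\ell^{ii}$. The trace vectors of its factors therefore sum to zero, and Theorem 1 again rules out the required gains.

*Sufficiency.* In each component with $\mathcal L_S\ne0$, choose one agent $a$ as in (ii) and put $c_a=\operatorname{sign}\ell^{aa}$. Set all other $c_i$ to zero.

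If $\mathcal L_S$ is nonsingular, then $\sum_{i\in S}X_i$ is invertible on $V_S$. If it is singular and nonzero, then (i) shows that $S$ senses no outside agent and $\ker\mathcal L_S=\operatorname{span}\mathbf 1$. In that case $\sum_{i\in S\setminus\{r\}}X_i$ is invertible for some $r$, as in Theorem 2 and Corollary 1.

Apply Lemma 5 on $V_S$, with block row $a$ multiplied by $c_a$. It gives $\langle c,\tau(W)\rangle>0$ for every factor and all allowed directions. Theorem 1 completes the proof. ∎

**Remark 5.** The necessity in Theorem 3 concerns square-summable gains. On undirected graphs with positive coefficients, some knowledge of direction is needed for gains of any size. Indeed, $\operatorname{diag}(g_k)\mathcal L$ then has real eigenvalues. If all planar angles equal $\pi/2$, every step of (4) has a determinant of modulus at least $1$.

### C. Exponential convergence under periodic coefficients

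Theorem 2 gives no convergence rate. A uniform rate becomes possible when a neighborhood of the half-turns is excluded. In this subsection $g^i_k=1$, and the coefficients $a^{ij}_k$ are designed on the edges of a known graph.

**Theorem 4.** Fix a strongly connected graph with $N\ge3$, a sampling interval $h$, and bounds $\bar a>0$, $\vartheta_1<\pi/2$ and $\vartheta<\pi$. There are periodic coefficients $a^{ij}_k\in[-\bar a,\bar a]$ on its edges, and constants $\delta,\kappa>0$ and $\gamma\in(0,1)$, all independent of $d$, such that

$$\|x_k\|\le\kappa\gamma^{k-k_0}\|x_{k_0}\|\qquad(k\ge k_0)$$

whenever $\angle R^1_k\le\vartheta_1$, $\angle R^i_k\le\vartheta$ for $i\ge2$, and $\|R^i_{k+1}-R^i_k\|\le\delta$ for all $i$ and $k$.

*Proof:* First let the directions be constant, and put $G_i=(R^i)^T$. On $\mathbb R^N/\operatorname{span}\mathbf 1$, define

$$F_{ij}=e_i(e_i-e_j)^T,\qquad T_{i;jl}=e_i(e_j-e_l)^T\quad(j,l\ne i).$$

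For each edge let $X_{ij}=F_{ij}\otimes G_i$, so that one step is $I-h\sum a^{ij}_kX_{ij}$. Regard the $X_{ij}$ as functions of $d$ and of the allowed directions. Let $\mathfrak h$ be the closure of the Lie polynomials in them in the supremum norm. It is a real Lie algebra.

*Step I: Removing the rotations.* The brackets below are of the kind computed in [12], now with matrix factors. For distinct $i,j,l$ and any bounded matrix function $B$, direct multiplication gives the following identities, whenever the edges involved exist:

$$X_{il}-X_{ij}=T_{i;jl}\otimes G_i,\qquad[X_{ij},X_{jl}]=-T_{i;jl}\otimes G_iG_j,\tag{7}$$

$$[X_{im},T_{i;jl}\otimes B]=T_{i;jl}\otimes G_iB,\tag{8}$$

$$[T_{i;jm}\otimes B,X_{jl}]=T_{i;jl}\otimes BG_j\qquad(m\ne i,j).\tag{9}$$

The $G_i$ are normal, so Lemma 1 gives $q_\nu(G_i)\to0$ uniformly. The polynomial $1-q_\nu$ has no constant term. Hence, if $T_{i;jl}\otimes G_iB\in\mathfrak h$, repeated use of (8) gives $T_{i;jl}\otimes(I-q_\nu(G_i))B\in\mathfrak h$, and therefore $T_{i;jl}\otimes B\in\mathfrak h$. In the same way, if $j$ senses $l$, then (9) with $m=l$ cancels a right factor $G_j$.

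Fix $i$, and write $j\sim l$ if $T_{i;jl}\otimes I\in\mathfrak h$. This is an equivalence relation on the agents other than $i$, because $T_{i;jl}+T_{i;lm}=T_{i;jm}$.

By (7) and cancellation, all agents sensed by $i$ are equivalent, and $j_1\sim j_2$ on any simple sensing path $i,j_1,j_2,\dots$. If $j_{t-1}\sim j_t$, then (9) with $m=j_{t-1}$ and $B=I$, followed by cancellation, gives $j_t\sim j_{t+1}$. Strong connectivity now shows that every $T_{i;jl}\otimes I$ belongs to $\mathfrak h$.

*Step II: Producing a contraction.* In the coordinates $x$, the $T_{i;jN}$ with distinct $i,j<N$ are the off-diagonal matrix units. They generate $\mathfrak{sl}=\mathfrak{sl}_{N-1}(\mathbb R)$, so $\mathfrak{sl}\otimes I\subseteq\mathfrak h$.

The set of $Y\in\mathfrak{sl}$ with $Y\otimes G_1\in\mathfrak h$ is therefore an ideal of $\mathfrak{sl}$. For an agent $j$ sensed by agent 1, this ideal contains $[\mathfrak{sl},F_{1j}]$, which is nonzero because $F_{1j}$ is not scalar. Since $\mathfrak{sl}$ is simple, the ideal is all of $\mathfrak{sl}$. As $\operatorname{tr}F_{1j}=1$, it follows that

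$$\frac{I\otimes G_1}{N-1}=X_{1j}-\Big(F_{1j}-\frac{I}{N-1}\Big)\otimes G_1\in\mathfrak h .$$

Now $\|e^{-tG_1}\|\le e^{-t\cos\vartheta_1}$ for $t\ge0$. Hence some Lie polynomial $H$ satisfies $\|e^{-H}\|\le1/8$ uniformly, and Lemma 4(a) gives a word of norm at most $1/4$.

Replace each of its moves $e^{-sX_{ij}}$ by $(I-sX_{ij}/J)^J$, with $J$ large. This gives a finite list of coefficients, each of size at most $\bar a$, whose transition matrix has norm at most $1/3$. Repeat this list periodically.

The transition matrix over one period is Lipschitz in the directions at its finitely many steps, uniformly in $d$. For small $\delta$, its norm is thus at most $1/2$ for the allowed time-varying directions. The estimate follows. ∎

The next result shows that both the excluded half-turns and the time variation are needed. Let $\Phi_K$ be the transition matrix of (4) from time $0$ to time $K$.

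**Proposition 2.** Let $d=2$.

(a) Suppose that two agents share a constant angle $\theta\in(-\pi,\pi]$ and the others are aligned. For every sequence of coefficients and every $K$, one has $\max_\theta\|\Phi_K(\theta)\|\ge1$. If the $h_ka^{ij}_k$ are bounded and the formation is achieved for all $\theta$, then $\limsup_KK^{-1}\log\|\Phi_K(\theta)\|=0$ for almost every $\theta$.

(b) Let $N\ge3$ and $\vartheta<\pi$. Suppose that agent 1 is aligned and the others share a constant angle $\theta$. If constant coefficients and a constant sampling interval achieve the formation for all $|\theta|\le\vartheta$, then $\vartheta<N\pi/(2N-4)$.

*Proof:* See Appendix G.

Gains can be absorbed into the coefficients. Part (a) thus shows that no bounded choice of gains in Theorem 2 could give exponential convergence for all directions.

## IV. Example

Consider three agents in the plane, where agent $i$ senses agent $i+1$ modulo $3$ with coefficient $1$. Take $h=1$ and identify $(R^i)^T$ with a unit complex number $w_i$. Then

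$$X_1=w_1\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad X_2=w_2\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad X_3=w_3\begin{bmatrix}1&0\\1&0\end{bmatrix}.$$

Suppose that agents 2 and 3 are mounted with unknown quarter turns, so that $w_2,w_3\in\{\pm1,\pm\mathrm i\}$.

Constant gains fail even for $w_1=1$. For $w_2,w_3=\pm1$, stability requires

$$\det\sum_ig^iX_i=g^1g^2w_2+g^2g^3w_2w_3+g^3g^1w_3>0,$$

but this expression has average zero over the four sign choices.

Let $U=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. For $j\ge1$,

$$(\operatorname{ad}X_2)^jX_1=(-1)^{j-1}w_1w_2^jU,\qquad(\operatorname{ad}X_3)^jX_2=(-1)^jw_2w_3^jU^T .$$

Consequently, with $\phi=w_2^4w_3^4$,

$$H=X_1-\tfrac12\big[(\operatorname{ad}X_2)^3X_1,(\operatorname{ad}X_3)^4X_2\big]=w_1\begin{bmatrix}1-\phi/2&-1\\0&\phi/2\end{bmatrix}.$$

For all sixteen mountings, $\phi=1$ and both eigenvalues equal $w_1/2$. The bracket has spread the trace of $X_1$ evenly over the two modes. By Lemma 4, one periodic gain sequence achieves the formation for all these mountings and all $|\arg w_1|\le\vartheta_1$, for any fixed $\vartheta_1<\pi/2$.

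Other combinations of these brackets replace $\phi$ by any real polynomial divisible by $w_2^2w_3$. The choice $\phi=(1-q_\nu(w_2))^2(1-q_\nu(w_3))$, with $\nu$ large, covers all angles of agents 2 and 3 up to any fixed $\vartheta<\pi$.

## V. Conclusion

For driftless bilinear systems, a volume obstruction on the irreducible factors is the only obstruction to simultaneous open-loop stabilization, in continuous time or with square-summable gains. As a result, one roughly aligned agent with positive total coupling is enough for formation control on any constant strongly connected signed network of Laplacian rank $N-1$. The gains need no knowledge of the other frames or couplings.

The construction is an existence result. It requires distinct labels and a common clock, and its transients can be very large. Quantitative bounds on the period and overshoot in Theorem 4 remain open, as does the exact criterion for discrete-time gains that are not square-summable.

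## VI. Appendices

### Appendix A: Proof of Lemma 1

For $\nu\ge2$, let

$$\Omega_\nu=\{0\}\cup[-\nu,-1/\nu]\cup\{re^{\mathrm it}:1/\nu\le r\le\nu,\ |t|\le\pi-1/\nu\}.$$

Every complex number belongs to $\Omega_\nu$ for all large $\nu$. A small closed neighborhood of $\Omega_\nu$ has three components and a connected complement. Let $\chi$ equal $1$ near the component containing $0$, and $0$ near the other two.

By (F1) and Cauchy's estimates, there is a polynomial $q$ whose derivatives of orders $0,\dots,\nu$ are within $2^{-\nu-1}$ of those of $\chi$ on $\Omega_\nu$. Replace it by $(q(z)+\overline{q(\bar z)})/2$, and add a real constant so that its value at zero is $1$. Call the result $q_\nu$. Its errors are at most $2^{-\nu}$.

For fixed $D$ and large $\nu$, the Jordan form gives $\|q_\nu(D)-\Pi(D)\|\le\kappa_D2^{-\nu}\le1/\nu$. Each arc in the statement lies in $\Omega_\nu$ for large $\nu$, which proves the last assertion. ∎

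### Appendix B: Proof of Lemma 2

(a) Since $f_m$ has no constant term, $D_m\mathfrak g\subseteq[\mathfrak g,\mathfrak g]$. Since $\mathfrak r$ is an ideal, $D_m\mathfrak r\subseteq\mathfrak r$. This proves the claim for $q(D_m)$.

By Hermite interpolation, $\Pi(D_m)=q(D_m)$ for a polynomial with $q(0)=1$. This polynomial can be chosen to vanish to any prescribed order at each nonzero eigenvalue of $D_m$.

(b) If $\mathfrak g=\mathfrak r$, any $m$ works. Otherwise, consider $\mathfrak s=\mathfrak g/\mathfrak r$, which is generated by the images of the $X_i$. Each operator $\operatorname{ad}Y$ on $\mathfrak s$ is a linear combination of nonempty products of the $\operatorname{ad}X_i$. By (F2), so is the identity of $\mathfrak s$.

Keep the finitely many products in this combination and vary their coefficients. The determinant on $\mathfrak s$ is a nonzero polynomial in these coefficients, so it is nonzero at some rational point. Hence some $D_m$ induces an invertible operator on $\mathfrak s$. The interpolating polynomial in (a) annihilates that operator, so $\Pi(D_m)\mathfrak g\subseteq\mathfrak r$.

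(c) By (F2), $Z$ acts as a scalar on each factor $W$. Commutators have trace zero on $W$, so this scalar is $\sum_ic_i\operatorname{tr}(X_i|_W)/\dim W$. The eigenvalues of $Z$ are those of its actions on the factors. ∎

### Appendix C: Proof of Lemma 3

Let $\mathcal B_n$ be the set of plants consisting of at most $n$ matrices, of size at most $n$ and norm at most $n$. It is a finite union of compact sets.

*Step I: Construction.* Fix $n$ and put $Y=\sum_ic^n_iX_i$. We choose integers $\nu_n,\nu_{n-1},\dots,\nu_1$ in this order, and write $Q_m=q_{\nu_m}(D_m)$. Once $\nu_n,\dots,\nu_{m+1}$ have been chosen, set

$$b_m=1+\sup_{X\in\mathcal B_n}\|Q_n\cdots Q_{m+1}\|\,\|Y\|<\infty,$$

where an empty product is the identity.

The spectrum is uniformly continuous on bounded sets of matrices of size at most $n$. Hence there is $\eta_m>0$ with the following property: if $\|Z\|\le nb_m$ and $\|Z'-Z\|\le\eta_m$, then every eigenvalue of $Z'$ is within distance $1$ of an eigenvalue of $Z$. Choose

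$$\nu_m\ge\max\{2,\ n,\ nb_m/\eta_m\}.$$

Finally, define $H_n=Q_n\cdots Q_1Y$. This is a real Lie polynomial, and none of the choices depends on a particular plant.

*Step II: Verification.* Fix an admissible plant, and take $m$ from Lemma 2(b). For all large $n$, one has $n\ge m$ and $X\in\mathcal B_n$. Since $\nu_j\ge n$, Lemma 1 also gives, for large $n$,

$$\|Q_j-\Pi(D_j)\|\le1/\nu_j\quad(j\le m),\qquad\prod_{j\le m}\big(1+\|\Pi(D_j)\|\big)\le n .$$

Define

$$Z=Q_n\cdots Q_{m+1}\,\Pi(D_m)\,Q_{m-1}\cdots Q_1Y .$$

Then $\|Z\|\le nb_m$ and $\|H_n(X)-Z\|\le nb_m/\nu_m\le\eta_m$.

Lemma 2(a) and (b) give $Z\in\mathfrak r$ and $Z-Y\in[\mathfrak g,\mathfrak g]$. No accuracy is required here of the operators $Q_j$ with $j>m$. By Lemma 2(c) and admissibility, all eigenvalues of $Z$ have real part at least $2$ for large $n$. The choice of $\eta_m$ completes the proof. ∎

### Appendix D: Proof of Lemma 4

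(a) Consider the Lie polynomials for which the assertion holds for every real multiple. They include the $X_i$. They are closed under sums and brackets: first fix a large $r$ in (F3), and then approximate each of the finitely many factors by a word. Hence they include all Lie polynomials.

(b) Let $\Phi_l$ be the product of the first $l$ factors, and put $\Psi_l=(I-sY/J)^l$. Then

$$\Phi_l-\Psi_l=-\frac sJ\sum_{k<l}Y_k(\Phi_k-\Psi_k)-\frac sJ\sum_{k<l}(Y_k-Y)\Psi_k .$$

For $k\le J$, one has $\|\Psi_k\|\le e^b$ and $\|\Psi_{k+1}-\Psi_k\|\le be^b/J$. Summation by parts bounds the last term by $\epsilon(1+b)e^b$. The discrete Gronwall inequality then gives $\|\Phi_J-\Psi_J\|\le\epsilon(1+b)e^{2b}$. Finally, $\|\Psi_J-e^{-sY}\|=O(1/J)$, with a constant depending only on $b$. ∎

### Appendix E: Proof of Proposition 1

*Step I: A word for each stage.* Let $\mathcal K_n$ be the set of $X\in\mathcal B_n$ for which all eigenvalues of $H_n(X)$ have real part at least $1$. By Lemma 3, each admissible plant lies in $\mathcal K_n$ for all large $n$.

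On $\mathcal K_n$, the Schur form gives

$$\|e^{-TH_n}\|\le e^{-T}\sum_{j<n}\frac{(2T\|H_n\|)^j}{j!},$$

and $\|H_n\|$ is bounded. Choose $T$ so that the right side is at most $1/8$ on $\mathcal K_n$. Lemma 4(a) gives a word $\omega_n$, of length $\lambda_n$, with $\|\omega_n(X)\|\le1/4$ on $\mathcal K_n$.

Choose $\delta_n\in(0,1]$ so that changing each factor of $\omega_n(X)$ by at most $\delta_n$ leaves the norm of the product at most $1/2$, for all $X\in\mathcal K_n$. The partial products of the changed factors have norm at most $\Gamma_n=(e^n+1)^{\lambda_n}$.

*Step II: The gains.* Choose integers $r_n$ with

$$r_n\ge\frac{n+1}{\delta_{n+1}},\qquad 2^{-r_n}\lambda_{n+1}\Gamma_{n+1}\le2^{-n}.\tag{10}$$

Stage $n$ consists of $r_n$ repetitions of $\omega_n$. Concatenate the stages and number their moves as $(i_j,s_j)$, $j=0,1,\dots$. Every move in stage $n\ge2$ has index $j\ge r_{n-1}\ge n/\delta_n$. Set

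$$g^{i_j}_k=s_j2^{-j}\qquad(2^j\le k<2^{j+1}),$$

and set all other gains to zero. Then $\|g_k\|\le2/k$.

*Step III: Convergence.* Fix sequences $X_{i,k}$, bounded by $b$, whose means form an admissible plant $X$. Apply Lemma 4(b) with $J=2^j$ and $\epsilon=O(1/j)$. The transition matrix over the $j$th block of times differs from $e^{-s_jX_{i_j}}$ by at most $\kappa/j$, where $\kappa$ is independent of $j\ge1$. Partial products within a block have norm at most $e^b$.

Take $n_0\ge\max\{2,\kappa\}$ so large that stage $n_0$ starts after the initial time and $X\in\mathcal K_n$ for all $n\ge n_0$. In stage $n\ge n_0$, the error $\kappa/j$ is at most $\delta_n$. Each repetition of $\omega_n$ therefore reduces the norm of the state by a factor of at least $2$.

Let $\rho$ be that norm at the start of stage $n_0$. For $n\ge n_0$, during repetition $l=0,1,\dots$ of stage $n+1$,

$$\|x_k\|\le e^b\,\Gamma_{n+1}\,2^{-l}\,2^{-r_n}\rho .$$

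By (10), the state is bounded by $e^b2^{-n}\rho$ throughout stage $n+1$. The gains in one block have total size at most $1$. Hence this stage contributes at most $2e^b2^{-n}\rho$ to $\sum_k\|g_k\|\|x_k\|$. Both discrete-time assertions follow.

For (5), apply $g^{i_j}(t)=s_j$ on $[j,j+1)$, with all other inputs zero. The moves are then exact, and the same estimate applies. ∎

### Appendix F: Proof of Lemma 5

Write $P_iA=\iota_iA_i$, where $A_i$ is the $i$th block row and $\iota_i$ is the inclusion of the $i$th block. Then $A_i\iota_j=A^{ij}$.

Let $\chi$ be the characteristic polynomial of $A^{aa}$. By the Cayley–Hamilton theorem,

$$\chi(P_aA)P_aA=\iota_a\chi(A^{aa})A_a=0 .$$

Thus every eigenvalue of $X_a$ is zero or has a positive real part.

Suppose that $\tau_a(W)\le0$ for a factor $W$. Then $X_a$ is nilpotent on $W$. Since $\chi(0)\ne0$, the operator $\chi(X_a)$ is invertible on $W$, and hence $X_a|_W=0$.

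For $j\ne a$, take a closed walk $j=j_0,j_1,\dots,j_t=j$ that passes through $a$ and uses only invertible blocks. Put

$$B=(P_{j_0}A)\cdots(P_{j_{t-1}}A),\qquad G=A^{j_0j_1}\cdots A^{j_{t-1}j_t}.$$

The operator $B$ vanishes on $W$, because it contains the factor $P_aA$. The matrix $G$ is invertible, and $B^lP_jA=\iota_jG^lA_j$ for all $l\ge0$.

If $\psi$ is the characteristic polynomial of $G$, then $\psi(B)P_jA=0$. On $W$ this reads $\psi(0)X_j=0$, and $\psi(0)\ne0$.

All $X_i$ therefore vanish on $W$. This is impossible, since an invertible linear combination of them remains invertible on every factor. ∎

### Appendix G: Proof of Proposition 2

Identify the plane with $\mathbb C$, so that $(R^i)^T$ is multiplication by a unit complex number.

(a) We use Herman's subharmonicity argument [24]. The matrix $\Phi_K$ is a polynomial in the number $w$ shared by the two agents. At $w=0$ neither agent moves, so the difference of their errors is preserved and $\|\Phi_K(0)\|\ge1$.

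The function $v_K(w)=K^{-1}\log\|\Phi_K(w)\|$ is subharmonic. Its average over the unit circle is therefore at least $v_K(0)\ge0$, which proves the first assertion.

Under the boundedness assumption, the $v_K$ have a common upper bound on the circle. By Fatou's lemma, $\limsup_Kv_K$ has a nonnegative average. If the formation is achieved for all angles, this function is nowhere positive, so it vanishes almost everywhere.

(b) Consider $\operatorname{diag}(1,w,\dots,w)\mathcal L$ with $w=e^{\mathrm i\theta}$ and $0\le\theta\le\vartheta$. Its $N-1$ eigenvalues $\lambda$ on $\mathbb C^N/\operatorname{span}\mathbf 1$ must satisfy $|1-h\lambda|<1$. Their principal arguments thus lie in $(-\pi/2,\pi/2)$.

The product of these eigenvalues is the sum of the principal minors of order $N-1$. It equals $w^{N-2}(\mu_1w+\mu)$ for real constants $\mu_1$ and $\mu$. At $\theta=0$ the arguments sum to zero, so $\mu_1+\mu>0$. By continuity, their sum is

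$$(N-2)\theta+\arg(\mu_1w+\mu),$$

where the last argument is the continuous branch starting at zero.

If $\mu_1>0$, this last argument is nonnegative for $\theta<\pi$. If $\mu_1\le0$, then $\operatorname{Re}(\mu_1w+\mu)\ge\mu_1+\mu>0$, so it exceeds $-\pi/2$. In either case,

$$(N-2)\vartheta-\pi/2<(N-1)\pi/2,$$

which is the stated bound. ∎

## References

[1] Z. Li, Y. Tang, Y. Fan, and T. Huang, "Formation control with unknown directions and general coupling coefficients," arXiv:2306.02132, 2023.

[2] K.-K. Oh, M.-C. Park, and H.-S. Ahn, "A survey of multi-agent formation control," *Automatica*, vol. 53, 2015.

[3] H.-S. Ahn, M. H. Trinh, and B.-H. Lee, "Consensus under misaligned orientations," arXiv:1709.02604, 2017.

[4] Z. Li, C. Li, and R. T. Rajan, "On the stability of consensus control under rotational ambiguities," arXiv:2409.11979, 2024.

[5] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261, 2022.

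[6] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[7] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[8] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[9] D. Mukherjee and D. Zelazo, "Consensus over weighted directed graphs: A robustness perspective," arXiv:1609.00283, 2016.

[10] N. Khaneja and J.-S. Li, "Noncommuting vector fields, polynomial approximations and control of inhomogeneous quantum ensembles," arXiv:quant-ph/0510012, 2005.

[11] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," arXiv:1603.07133, 2016.

[12] X. Chen, "Controllability of continuum ensemble of formation systems over directed graphs," arXiv:1805.11196, 2018.

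[13] M. Schönlein and U. Helmke, "Controllability of ensembles of linear dynamical systems," arXiv:1504.06167, 2015.

[14] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[15] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[16] A. A. Agrachev and D. Liberzon, "Lie-algebraic stability criteria for switched systems," *SIAM J. Control Optim.*, vol. 40, 2001.

[17] R. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[18] Z. Sun, "A time-varying matrix solution to the Brockett decentralized stabilization problem," arXiv:2303.15924, 2023.

[19] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," preprint, 2025.

[20] Z. Meng, B. D. O. Anderson, and S. Hirche, "Formation control with mismatched compasses," *Automatica*, vol. 69, 2016.

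[21] H. Garcia de Marina, "Maneuvering and robustness issues in undirected displacement-consensus-based formation control," arXiv:2008.03544, 2020.

[22] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[23] W. Fulton and J. Harris, *Representation Theory: A First Course*. Springer, 1991.

[24] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.*, vol. 58, 1983.
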